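# On the Shannon Capacity of Three-Source Three-Destination Multiple Unicast Networks with Delays and Given Local Encoding Kernels

Claude

*Autonomous unpublished manuscript*

*Abstract*—Precoding Based Network Alignment (PBNA) treats a three-source three-destination multiple unicast network with delays (3-S 3-D MUN-D) as an interference channel whose gains are set by the local encoding kernels (LEKs). Ganesan et al. characterized when a linear scheme with suitably chosen block time varying LEKs approaches rate half. We ask what arbitrary, possibly nonlinear, codes at the sources and destinations can achieve once the LEKs are given. For every choice of time-invariant LEKs over $\mathbb{F}_{2^m}$, we find the Shannon capacity region in closed form and show that $\mathbb{F}_2$-linear precoding achieves it. When all nine transfer functions are non-zero, the symmetric capacity is $1/2$ or $\ell/(2\ell+1)$ for a positive integer $\ell$, and all these values occur. We also find the capacity region for any finite schedule of LEKs used over long blocks, provided that in each block the transfer functions are non-zero and the alignment ratio $\eta$ depends on the delay variable. Over every finite field of odd characteristic, in contrast, there is a network in which nonlinear codes beat linear precoding.

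## I. INTRODUCTION

Linear operations at the intermediate nodes turn an acyclic network with delays into a linear system with polynomial transfer functions [1]. Linear codes do not suffice for general non-multicast demands [2]. For three unicast sessions, Das et al. [3] proposed keeping the interior of the network linear and aligning interference at its boundary, as in the wireless scheme of [4]. This approach is called PBNA.

For instantaneous networks, Meng et al. [5] reduced the feasibility of rate half to the absence of finitely many identities among the transfer functions. The best symmetric rate of precoding based *linear* schemes was later shown to be $1/3$, $2/5$ or $1/2$ when every source reaches every destination [6]. Ganesan, Bavirisetti and Rajan [7] showed that the conditions of [5] also govern a 3-S 3-D MUN-D with block time varying LEKs (see also [8]). These works treat the LEKs as indeterminates, to be assigned values from a large field. A particular assignment can satisfy further identities of arbitrarily high degree, and their effect on the capacity is not described by these results.

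The closest work on fixed gains is that of Krishnamurthy and Jafar [9]. They precode over the prime subfield and find the *linear* sum capacity of a class of memoryless three-user channels over $\mathbb{F}_{p^m}$. Their bound, like the wireless results of [10], [11], is expressed through the length of an alignment chain. Converses for arbitrary codes are known for channels with a vanishing minor [12], for generic multiple antenna channels [11], and for uniformly fading finite field channels [13]. Sumset inequalities show that rational gains keep a real channel strictly below half a degree of freedom per user [14], [15], but the resulting bounds are not known to be tight. Sun [16] obtains a separation of this kind over finite fields for a distributed computation problem.

These results leave open whether nonlinear codes at the sources can recover any of the rate that alignment loses for given LEKs. We show that for time-invariant LEKs in characteristic two they cannot. Our contributions are the following.

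- The Shannon capacity region is determined for every time-invariant assignment of LEKs over $\mathbb{F}_{2^m}$ (Theorem 2 and Proposition 1). Equivalently, it is determined for every noiseless scalar three-user linear interference channel over $\mathbb{F}_{2^m}$ with finite impulse responses.
- The region is also determined for block time varying LEKs that are regular in the sense of Definition 1. Rate half is then achievable iff no single coupling relation holds in more than half of the blocks.
- Linear precoding is shown to be suboptimal in general over every finite field of odd characteristic (Proposition 2).

The achievability proof builds on the alignment chains of [4], [9]–[11]. The main new step is the matching entropy inequality of Lemma 4.

Section II gives the system model and the entropy inequalities that we use. Section III describes the scheme, Section IV proves its optimality, and Section V lists the cases that remain open.

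*Notations:* Session indices are read modulo 3, so that $R_t$, $X_t$ and $M_{tj}$ are defined for all integers $t,j$. We write $R_\Sigma=R_1+R_2+R_3$, and $[s,e]$ denotes an interval of integers. The lowest and highest exponents of a non-zero Laurent polynomial $f$ are $\operatorname{ord}f$ and $\deg f$. Dimensions are over $\mathbb{F}_2$, and entropies are to base $q$. Except in Proposition 2, $q=2^m$.

## II. BACKGROUND

We use the network model of [1], [7]. Source $S_i$ has a message for destination $T_i$, for $i=1,2,3$. Every link carries one symbol of $\mathbb{F}_q$ per time instant and has an integer delay. LEKs $\underline{\varepsilon}$ determine a transfer function $M_{ij}(\underline{\varepsilon},D)\in\mathbb{F}_q[D]$ from $S_i$ to $T_j$.

A transmission consists of $B$ blocks, which use given LEKs $\underline{\varepsilon}_1,\dots,\underline{\varepsilon}_B$, not necessarily distinct. Time-invariant LEKs correspond to $B=1$. In each block, every source sends $k$ symbols, written as a polynomial in $D$ of degree less than $k$. An idle interval of fixed length then lets the network empty. It plays the role of the cyclic prefix in [7].

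Let $\mathcal{A}=\mathbb{F}_q(D)^B$, with componentwise operations. Collecting the $B$ blocks of each signal and each transfer function into one element of $\mathcal{A}$ gives

$$Y_j=\sum_{i=1}^{3}M_{ij}X_i. \tag{1}$$

The messages are independent and uniform, and that of $S_i$ takes $\lceil q^{BkR_i}\rceil$ values. The input $X_i$ is an arbitrary function of this message, and $T_i$ applies an arbitrary decoder to $Y_i$. The *capacity region* is the closure of the set of $(R_1,R_2,R_3)$ for which the average error probability can be made to vanish as $k\to\infty$. The field, the number of blocks and the LEKs stay fixed and are known to all terminals.

When all the transfer functions are non-zero in every block, define

$$\eta=\frac{M_{21}M_{32}M_{13}}{M_{31}M_{23}M_{12}},\qquad \beta_j=\frac{M_{j+1,j}\,M_{j,j+2}}{M_{jj}\,M_{j+1,j+2}}. \tag{2}$$

Here $\eta$ and $\beta_1$ are the ratios called $\eta$ and $b_1$ in [7], and $\beta_2,\beta_3$ are the cyclic shifts of $\beta_1$.

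*Definition 1:* The LEKs are *regular* if all nine transfer functions are non-zero in every block, and either $B=1$ or $\eta\notin\mathbb{F}_q$ in every block.

An element of $\mathbb{F}_q(D)$ outside $\mathbb{F}_q$ is transcendental over $\mathbb{F}_2$.

### A. Review of Entropy Inequalities for Sums

Inequality (3) below is due to Kaimanovich and Vershik [17]. Inequality (4) is Ruzsa's triangle inequality in the form that allows $U$ and $W$ to be dependent (see [18]). Inequality (5) is a standard data processing bound.

*Lemma 1:* Consider finitely supported random variables in a vector space over $\mathbb{F}_2$. If $U,V,W$ are independent, then

$$H(U+V+W)-H(U+V)\le H(V+W)-H(V). \tag{3}$$

If $N$, $N'$ and the pair $(U,W)$ are independent, then

$$H(U+W)\le H(U+N)+H(N+W)-H(N), \tag{4}$$

$$H(U+W+N+N')-H(N+N')\le H(U+N)+H(W+N')-H(N)-H(N'). \tag{5}$$

*Proof:* Inequality (3) states that $I(W;U+V+W)\le I(W;V+W)$. For (4),

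$$H(U+N)+H(N+W)\ge H(U+W,\,N+W)\ge H(U+W)+H(N+W\mid U,W),$$

and the last term is $H(N)$. The left side of (5) is $I(U,W;U+W+N+N')$. This is at most $I(U,W;U+N,W+N')=H(U+N,W+N')-H(N)-H(N')$. ∎

## III. PBNA USING BINARY ALIGNMENT CHAINS

Assume that the LEKs are regular. Define units $v_t\in\mathcal{A}$, for $t\in\mathbb{Z}$, by

$$v_0=1,\qquad M_{t,t+2}\,v_t=M_{t+1,t+2}\,v_{t+1}.$$

Then $v_{t+3}=\eta v_t$. In the *alignment chain* on an interval $Q$, source $S_t$ sends one bit along $v_t$ for each $t\in Q$. This bit arrives at $T_j$ along

$$M_{tj}v_t=\begin{cases}\eta^i\,M_{jj}v_j, & t=j+3i,\\ \eta^i\beta_j\,M_{jj}v_j, & t=j+3i+1\ \text{ or }\ t=j+3i+2.\end{cases} \tag{6}$$

Decoding fails when a non-zero sum of desired directions equals a sum of interfering directions.

*Definition 2:* A *coupling relation* at $T_j$ is a pair $(f,g)$ of non-zero elements of $\mathbb{F}_2[z,z^{-1}]$. It *holds* in a block if $f(\eta)=g(\eta)\beta_j\neq0$ in that block. Its *weight* $w$ is the fraction of the blocks in which it holds. Its *window* is $[\sigma,\tau]$, where

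$$\sigma=j+\min(3\operatorname{ord}f,\ 3\operatorname{ord}g+2),\qquad \tau=j+\max(3\deg f,\ 3\deg g+1).$$

Its *length* is $\ell=\tau-\sigma\ge1$.

An interval $Q$ contains the window iff it contains $j+3i$ for every term $z^i$ of $f$ and meets $\{j+3i+1,j+3i+2\}$ for every term $z^i$ of $g$. By (6), this says that the chain on $Q$ supplies all the directions in the relation.

Let $\mathcal{R}$ be the set of non-negative rate triples that satisfy

$$R_i+R_j\le1\qquad(i\neq j) \tag{7}$$

and, for every coupling relation,

$$(\tau-\sigma)(R_\Sigma-1)-\sum_{\sigma<t<\tau}R_t\le 1-w. \tag{8}$$

At most three of the inequalities (8) are needed. Indeed, (7) gives $R_\Sigma-1\le\min(R_t,1/2)$ for all $t$. So the left side of (8) does not increase when the window is enlarged, and only relations with $w>1/2$ matter. If $B=1$, it suffices to keep a shortest such window for each residue of $\sigma$ modulo 3. If $\eta\notin\mathbb{F}_q$ in every block, at most one rational function $f/g$ has weight above $1/2$ at each destination, and it suffices to take it in lowest terms.

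The next lemma turns finite collections of directions into codes. It needs only that each $M_{jj}$ is a unit.

*Lemma 2:* Let $U_1,U_2,U_3$ be finite $\mathbb{F}_2$-subspaces of $\mathcal{A}^r$, and let $W_j=\sum_iM_{ij}U_i$. For a set $\mathcal{B}$ of blocks, let $W_j(\mathcal{B})$ consist of the elements of $W_j$ that vanish in all blocks of $\mathcal{B}$. Suppose that, for some $\mu>0$ and all $j$ and $\mathcal{B}$,

$$M_{jj}U_j\cap\sum_{i\ne j}M_{ij}U_i=\{0\},\qquad \dim W_j(\mathcal{B})\le\mu\Big(1-\frac{|\mathcal{B}|}{B}\Big). \tag{9}$$

Then $\mathbb{F}_2$-linear codes with zero error approach the rates $R_i=\dim U_i/\mu$.

*Proof:* After multiplying by a common denominator, we may assume that all entries are polynomials. Let $P$ be irreducible of degree $k$, and let $L=\mathbb{F}_q[D]/(P)$. For large $k$, no non-zero entry of an element of $W_j$ vanishes modulo $P$. Fix $0<\epsilon<1$ and put $\nu=\lfloor(1-\epsilon)mBk/\mu\rfloor$. For each block $b$, choose independently and uniformly an $L$-linear map $\phi_b:L^{r\nu}\to L$.

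The message of $S_i$ is an element $x_i\in U_i^\nu$. In block $b$, the source applies $\phi_b$ to the $b$-th block of $x_i$ and sends the representative of degree less than $k$. By reducing its output modulo $P$, destination $T_j$ obtains the image under $\phi_b$ of the $b$-th block of $y=\sum_iM_{ij}x_i\in W_j^\nu$.

A non-zero $y\in W_j^\nu$ that vanishes exactly on $\mathcal{B}$ is sent to zero in all blocks with probability $2^{-mk(B-|\mathcal{B}|)}$. By (9), there are at most $2^{(1-\epsilon)mk(B-|\mathcal{B}|)}$ such $y$. So the probability that this happens for some $j$ and some non-zero $y$ is at most $3\cdot2^B\cdot2^{-\epsilon mk}$, which is below one for large $k$. For a suitable choice of the maps, each $T_j$ therefore recovers $y$, and then $x_j$ by the first condition in (9). The rate $\nu\dim U_i/(mBk)$ tends to $(1-\epsilon)\dim U_i/\mu$. ∎

*Theorem 1:* For regular LEKs, every point of $\mathcal{R}$ is approached by $\mathbb{F}_2$-linear codes with zero error.

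*Proof:* Decreasing a rate preserves (7) and (8), and time sharing covers $R_\Sigma\le1$. So it suffices to treat rational points of $\mathcal{R}$ with $1<R_\Sigma<3/2$. Choose a positive integer $\mu$ such that the numbers $n_t=\mu R_t$ are integers. Put

$$\alpha=\mu(R_\Sigma-1),\qquad r=n_1+n_2+n_3-3\alpha=\mu(3-2R_\Sigma)>0.$$

By (7), $0<\alpha\le n_t$ for all $t$.

Choose intervals $J_t$ of $n_t$ integers, for $t\in\mathbb{Z}$, so that $J_{t+1}$ starts $n_t-\alpha$ places after $J_t$ starts. Both endpoints of $J_t$ are non-decreasing in $t$, and $J_{t+3}=J_t+r$. Hence $Q_c=\{t:c\in J_t\}$ is a finite interval for each $c\in[1,r]$. We use the chain on $Q_c$ in coordinate $c$ of $\mathcal{A}^r$. That is,

$$U_i=\bigoplus_{c=1}^{r}\operatorname{Span}_{\mathbb{F}_2}\{v_t:\ t\in Q_c,\ t\equiv i \!\!\pmod 3\}.$$

The inclusion $[s+3i,e+3i]\subseteq Q_c$ is equivalent to $c-ir\in J_s\cap J_e$. So the number of pairs $(c,i)$ for which it holds is $|J_s\cap J_e|$. This is $n_s$ if $s=e$. If $s<e$, it is

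$$\max\Big(0,\ (e-s)\alpha-\sum_{s<t<e}n_t\Big). \tag{10}$$

By (8), this number is at most $\mu(1-w)$ when $[s,e]$ is the window of a relation of weight $w$.

In particular, $S_i$ sends $n_i$ bits, and $\alpha$ pairs of adjacent interfering bits are aligned at each destination. Counting each such pair once, $W_j$ has $n_1+n_2+n_3-\alpha=\mu$ generators, so $\dim W_j\le\mu$. By (6), a combination of the generators in coordinate $c$ has the form

$$\big(f(\eta)+g(\eta)\beta_j\big)M_{jj}v_j. \tag{11}$$

If $f$ and $g$ are both non-zero, then $Q_c$ contains the window of $(f,g)$.

**Case 1:** $\eta\notin\mathbb{F}_q$ in every block. Fix $j$ and a non-empty set $\mathcal{B}$ of blocks. Suppose that (11) vanishes on $\mathcal{B}$ for some $(f,g)\ne(0,0)$. Since $\eta$ is transcendental, $f$ and $g$ are both non-zero, and $f/g$ is determined by $\beta_j$. So all such pairs are multiples $(uf_0,ug_0)$ of one coprime pair, which is a relation of weight at least $|\mathcal{B}|/B$. Let $[\sigma,\tau]$ be its window.

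The window of $(uf_0,ug_0)$ is $[\sigma+3\operatorname{ord}u,\ \tau+3\deg u]$. Thus, in coordinate $c$, every term $z^i$ of $u$ satisfies $[\sigma+3i,\tau+3i]\subseteq Q_c$. By (10), the coefficient vectors of the combinations that vanish on $\mathcal{B}$ form a space of dimension at most $\mu(1-|\mathcal{B}|/B)$. This bound is trivial if there is no such $(f,g)$. The second condition in (9) follows.

Taking all the blocks as $\mathcal{B}$ shows that the $\mu$ generators are independent. This gives the first condition in (9) and $\dim U_j=n_j$, so Lemma 2 applies.

**Case 2:** $B=1$ and $\eta\in\mathbb{F}_q$. Let $d$ be the degree of $\eta$ over $\mathbb{F}_2$. By (10), no $Q_c$ contains the window of a relation that holds. So the desired and interfering spaces meet trivially in each coordinate, and (9) is satisfied.

If every $Q_c$ has fewer than $3d$ elements, each source uses at most $d$ consecutive powers of $\eta$ in each coordinate. Then $\dim U_i=n_i$, and Lemma 2 applies. Otherwise, in some coordinate the three spaces are $\mathbb{F}_2(\eta)v_i$. Lemma 2, applied to that coordinate alone with $2d$ in place of $\mu$, gives $(1/2,1/2,1/2)$. Time sharing between this point and single sessions covers all of (7). ∎

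## IV. OPTIMALITY OF PBNA AMONG ALL CODES

Let the LEKs be regular, and let $X_1,X_2,X_3$ be any independent, finitely supported random elements of $\mathcal{A}$. Put $\xi_t=X_t/v_t$. Then $\xi_{t-3}=\eta\xi_t$, and the three families of variables given by the residue classes modulo 3 are independent. By (6),

$$Y_j=M_{jj}v_j\big(\xi_j+\beta_j(\xi_{j+1}+\xi_{j+2})\big). \tag{12}$$

Define

$$H_t=H(\xi_t),\qquad a_t=H_t+H_{t+1}-H(\xi_t+\xi_{t+1}).$$

Both sequences have period 3, and $0\le a_t\le\min(H_t,H_{t+1})$. To imitate the intervals $J_t$, set

$$\lambda_0=0,\qquad \lambda_{t+1}=\lambda_t+H_t-a_t,\qquad \rho_t=\lambda_t+H_t.$$

The sequences $\lambda_t$ and $\rho_t$ are non-decreasing, and each grows by the same constant when $t$ increases by 3. Moreover,

$$\rho_{t+1}-\lambda_t=H(\xi_t+\xi_{t+1}),\qquad \rho_s-\lambda_e=\sum_{s\le t<e}a_t-\sum_{s<t<e}H_t\quad(s<e). \tag{13}$$

A relation of high degree makes the same input appear many times in one sum, whereas (3) needs independent summands. We first bound sums that involve only two sources, using copies of the third source to separate the repetitions.

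*Lemma 3:* If a non-empty set $\Theta\subseteq[s,e]$ misses a residue class modulo 3, then

$$H\Big(\sum_{t\in\Theta}\xi_t\Big)\le\rho_e-\lambda_s.$$

*Proof:* First let $\xi'_t$ be mutually independent copies of the $\xi_t$. By (3), appending $\xi'_{t+1}$ to $\xi'_x+\dots+\xi'_t$ raises the entropy by at most $H_{t+1}-a_t=\rho_{t+1}-\rho_t$. Omitting independent summands cannot raise the entropy. Hence

$$H\Big(\sum_{t\in\Theta'}\xi'_t\Big)\le\rho_y-\lambda_x\qquad\text{for all }x\le y\text{ and }\Theta'\subseteq[x,y]. \tag{14}$$

By monotonicity, we may assume that $s=\min\Theta$ and $e=\max\Theta$. Let $t_1<\dots<t_h$ be the members of the missing class in $[s,e]$, and put $t_0=s$ and $t_{h+1}=e$. For $0\le i\le h$, let $Z_i$ be the sum of $\xi_t$ over $\Theta\cap[t_i,t_{i+1}]$. Let $N_1,\dots,N_h$ be copies of $\xi_{t_1},\dots,\xi_{t_h}$, independent of one another and of the inputs, and put $N_0=N_{h+1}=0$.

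For $i=1,\dots,h$ in turn, apply (4) with $U=N_{i-1}+Z_{i-1}$, $W=Z_i+\dots+Z_h$ and $N=N_i$. This gives

$$H(Z_0+\dots+Z_h)\le\sum_{i=0}^{h}H(N_i+Z_i+N_{i+1})-\sum_{i=1}^{h}H(N_i).$$

Each $Z_i$ has at most two terms, and they come from different sources. So $N_i+Z_i+N_{i+1}$ is a sum of independent variables with distinct indices in $[t_i,t_{i+1}]$. By (14), the right side is at most

$$\sum_{i=0}^{h}(\rho_{t_{i+1}}-\lambda_{t_i})-\sum_{i=1}^{h}(\rho_{t_i}-\lambda_{t_i})=\rho_e-\lambda_s.\qquad ∎$$

A received signal involves all three sources. One polynomial division splits it into two sums to which Lemma 3 applies, on adjacent intervals.

*Lemma 4:* Let $(f,g)$ be a coupling relation at $T_j$ with window $[\sigma,\tau]$, and suppose that $f(\eta)$ is a unit of $\mathcal{A}$. Then $Z=g(\eta)\xi_j+f(\eta)(\xi_{j+1}+\xi_{j+2})$ satisfies

$$H(Z)\le H_j+H(\xi_{j+1}+\xi_{j+2})-(\rho_\sigma-\lambda_\tau). \tag{15}$$

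*Proof:* Shift the indices so that $j=0$. Multiplying $f$ and $g$ by a common power of $z$ changes neither side of (15), so assume that $\deg f=0$. Cancel the terms of $g$ with non-negative exponents, from the highest downwards, to obtain

$$g=uf+g'.$$

The exponents of $u$ lie in $[0,\deg g]$, and those of $g'$ lie in $[\min(\operatorname{ord}f,\operatorname{ord}g),-1]$. Either of $u$ and $g'$ may be zero.

Apply (5) with $U=f(\eta)u(\eta)\xi_0$, $W=g'(\eta)\xi_0$, $N=f(\eta)\xi_1$ and $N'=f(\eta)\xi_2$. Multiplication by $f(\eta)$ preserves entropy, so

$$H(Z)\le H\big(u(\eta)\xi_0+\xi_1\big)+H\big(g'(\eta)\xi_0+f(\eta)\xi_2\big)-a_1.$$

Expand both sums using $\eta^i\xi_t=\xi_{t-3i}$. Note that

$$1-\tau=\min(1,\,-3\deg g),\qquad 2-\sigma=\max(2-3\operatorname{ord}f,\,-3\operatorname{ord}g).$$

The first sum has indices in $[1-\tau,1]$ and misses the class of 2. The second has indices in $[2,2-\sigma]$ and misses the class of 1. Lemma 3 and the identity $a_1=\rho_1-\lambda_2$ give

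$$H(Z)\le(\rho_1-\lambda_{1-\tau})+(\rho_{2-\sigma}-\lambda_2)-(\rho_1-\lambda_2)=\rho_{2-\sigma}-\lambda_{1-\tau}.$$

Since $\sigma\equiv0$ or $2\pmod3$, we have $\rho_{2-\sigma}=\rho_0+\rho_2-\rho_\sigma$. Since $\tau\equiv0$ or $1\pmod3$, we have $\lambda_{1-\tau}=\lambda_0+\lambda_1-\lambda_\tau$. Substituting these, together with $\rho_0-\lambda_0=H_0$ and $\rho_2-\lambda_1=H(\xi_1+\xi_2)$, proves (15). ∎

*Theorem 2:* For regular LEKs over $\mathbb{F}_{2^m}$, the capacity region is the set $\mathcal{R}$ defined by (7) and (8). It is achieved by $\mathbb{F}_2$-linear precoding.

*Proof:* By Theorem 1, only the converse is needed. Take a sequence of codes with vanishing error probability, and put $n=Bk$. Fano's inequality and (12) give

$$H_j=nR_j+o(n),\qquad H_j+H(\xi_{j+1}+\xi_{j+2})\le H(Y_j)+o(n). \tag{16}$$

Each block of $Y_j$ has entropy at most $k+O(1)$. As $H(\xi_{j+1}+\xi_{j+2})\ge H_{j+1}$, we obtain (7). We also obtain

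$$a_t\ge n(R_\Sigma-1)-o(n)\qquad\text{for all }t. \tag{17}$$

Consider a relation $(f,g)$ at $T_j$. If $w=0$, then (8) follows from (7), so let $w>0$. By regularity, $f(\eta)$ is a unit. By (12), $Y_j=M_{jj}v_jZ/g(\eta)$ in each block in which the relation holds. Therefore

$$H(Y_j)\le H(Z)+n(1-w)+o(n).$$

Combining this with (15) and (16) gives $\rho_\sigma-\lambda_\tau\le n(1-w)+o(n)$. On the other hand, (13) and (17) give

$$\rho_\sigma-\lambda_\tau\ge n\Big((\tau-\sigma)(R_\Sigma-1)-\sum_{\sigma<t<\tau}R_t\Big)-o(n).$$

Dividing by $n$ and letting $k\to\infty$ proves (8). ∎

*Corollary 1:* For regular LEKs, the symmetric capacity is the minimum of $1/2$ and of $(\ell+1-w)/(2\ell+1)$ over all coupling relations. It equals $1/2$ iff no relation has weight above $1/2$.

In particular, for $B=1$ it equals $1/2$ iff no $\beta_j$ lies in $\mathbb{F}_2(\eta)$. Otherwise it equals $\ell/(2\ell+1)$, where $\ell$ is the least length of a relation that holds. Every $\ell\ge1$ occurs in a binary network.

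*Proof:* Setting $R_1=R_2=R_3$ in Theorem 2 gives the formulas. For the last claim, take $M_{21}=D$ and let the other cross gains be $1$, so that $\eta=D$. Choose the direct gains so that all three $\beta_j$ equal $D^h$, or $D^h/(1+D^h)$, or $1+D^h$, where $h\ge1$. The least lengths are then $3h-2$, $3h-1$ and $3h$, respectively.

Multiply all nine gains by a common denominator and a large power of $D$, which does not change (2). Give each source one outgoing link and each destination one incoming link. Join these by a separate path of the required delay for each monomial of each $M_{ij}$, and set all LEKs to $1$. ∎

The relations of length one are $\beta_j=1$ and $\beta_j=\eta$, and the relation of length two is $\beta_j=\eta/(1+\eta)$. These are the identities of [5], and they give the rates $1/3$ and $2/5$. Theorem 2 also covers channels without delay. So, for $p=2$, the linear sum capacities found in [9] for fully connected three-user channels are their Shannon sum capacities.

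We next treat the time-invariant LEKs that are not regular. A session with $M_{jj}=0$ has rate zero, and its source may stay silent. That case is covered below by setting its cross gains to zero, its direct gain to one, and $R_j=0$.

*Proposition 1:* Let $B=1$, let all $M_{jj}$ be non-zero, and let some cross gain be zero. The capacity region is achieved by $\mathbb{F}_2$-linear precoding and is given by

- $0\le R_j\le1$ for all $j$;
- $R_i+R_j\le1$ whenever $i\ne j$ and $M_{ij}\ne0$;
- $R_\Sigma\le1$, if $M_{ii}M_{jh}=M_{ji}M_{ih}\ne0$ for some ordering $(i,j,h)$ of the sessions.

*Proof:* The first two bounds follow from Fano's inequality as before. For the third we use the argument of [12]. After decoding $X_h$, destination $T_h$ knows $M_{ih}X_i+M_{jh}X_j$, which is proportional to $M_{ii}X_i+M_{ji}X_j$. It can thus form $Y_i$, decode $X_i$, and then find $X_j$.

For achievability, take a rational point of the region with $R_\Sigma>1$, so that the condition in the third item fails. Define $\mu$, $n_i$ and $\alpha$ as in Theorem 1. Call a destination *full* if it hears both interferers, and let $F$ be the set of sources that interfere at some full destination. The pair bounds give $\alpha\le n_i$ for $i\in F$. At most two destinations are full, so we can choose non-zero $v_i$, for $i\in F$, that align the interference at every full destination.

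Use $\alpha$ shared coordinates, in each of which every $i\in F$ sends one bit along $v_i$. Give each remaining bit its own coordinate. At a full destination, $\dim W_j\le n_1+n_2+n_3-\alpha=\mu$. At any other destination, $\dim W_j\le\mu$ by the first two bounds.

In a shared coordinate, each destination sees at most one interfering direction. So (9) can fail at $T_i$ only if $M_{ii}v_i=M_{ji}v_j$ for distinct $i,j\in F$. We can take $j$ to be aligned with $i$ at a full destination $T_h$. Indeed, if $T_i$ is full, either interferer may serve as $j$. If $T_i$ is not full, $i$ is aligned with every other member of $F$. Then $M_{ih}v_i=M_{jh}v_j\neq0$, and so $M_{ii}M_{jh}=M_{ji}M_{ih}\neq0$, which was excluded. Hence Lemma 2 applies. ∎

Lemmas 3 and 4 use the facts that $-1=1$ and that $1$ is the only non-zero coefficient in the prime field. The next result shows that the restriction to characteristic two is necessary. It exploits the known gap between the entropies of a sum and a difference [19].

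*Proposition 2:* For every odd prime power $q=p^m$, there is a 3-S 3-D MUN-D with time-invariant LEKs whose sum capacity exceeds $1$, while $\mathbb{F}_p$-linear encoders achieve only $R_\Sigma\le1$.

*Proof:* As in Corollary 1, the following channel is realizable up to a common delay:

$$Y_1=X_1-X_2-X_3,\qquad Y_2=X_1+D^2X_2+X_3,\qquad Y_3=X_1+DX_2+D^2X_3.$$

Up to terms $o(k)$, Fano's inequality gives

$$kR_1\le H(X_1-X_3)-H(X_3),\qquad kR_2\le k-H(X_1+X_3),\qquad kR_3\le H(X_3).$$

For a linear encoder, $X_3$ and $-X_3$ have the same distribution. Adding the three bounds then gives $R_\Sigma\le1$.

Now consider random inputs in $\mathbb{F}_q[D]^3$ with three independent coordinates. In each of the first two coordinates, let $(X_1,X_2,X_3)=(Du_1,u_2,u_3)$, with the $u_i$ independent and uniform on $\mathbb{F}_q$. Each such coordinate contributes $1$ to every $I(X_j;Y_j)$, and contributes $2,3,2$ to $H(Y_1),H(Y_2),H(Y_3)$.

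In the third coordinate, use $(z_1,0,z_3)$, where $z_1,z_3\in\{0,1\}$ are independent and equal $1$ with probability $1/3$. Put $h_\pm=H(z_1\pm z_3)$. The distributions of the sum and the difference are $(4,4,1)/9$ and $(2,5,2)/9$, so

$$h_--h_+=\tfrac19\log_q\frac{65536}{50000}>0.$$

Over the three coordinates, $\sum_jI(X_j;Y_j)=6+h_-$ and $\max_jH(Y_j)=6+h_+$.

Draw independent random codebooks of length $\nu$ from these distributions, at rates just below $I(X_j;Y_j)$. Transmit them through a random $L$-linear map as in Lemma 2, with $k=\lceil\nu(6+h_++\epsilon)\rceil$. Two distinct output sequences have the same image with probability $q^{-k}$. So, with probability tending to one, $T_j$ identifies its output sequence among the typical ones. It then decodes by treating interference as noise. The sum rate approaches $(6+h_-)/(6+h_+)>1$. ∎

## V. CONCLUSION

We determined the Shannon capacity region of a 3-S 3-D MUN-D for every time-invariant assignment of LEKs over $\mathbb{F}_{2^m}$, and for regular block time varying LEKs. In all these cases, $\mathbb{F}_2$-linear alignment is optimal among all codes at the sources and destinations, and it needs no enlargement of the field.

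The results concern given linear operations at the intermediate nodes, and they do not bound what nonlinear operations inside the network could achieve. Two cases remain open. The first is that of several blocks when, in some block, $\eta$ is constant or a transfer function vanishes. The second is odd characteristic, where Proposition 2 shows that a general capacity theorem must use nonlinear codes.
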